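# Solving the Markov Decision Problem Exactly in $\tilde O\big((mn+n^3)\log\frac{2}{1-\theta}\big)$ Expected Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that finds an exactly optimal policy of a Markov decision problem (MDP) with $n$ states, $m$ actions in total, arbitrary real data and discount factor $\theta<1$. Its answer is always correct. Its expected number of real arithmetic operations, square roots included, is $\tilde O((mn+n^3)\log\frac{2}{1-\theta})$, where $\tilde O$ hides powers of $\log m$ and $\log\log\frac4{1-\theta}$. This improves Ye's bound $O(m^4\log\frac m{1-\theta})$ and the bound $\tilde O((mn^2+n^{3.5})\log\frac2{1-\theta})$ of Graur, Sidford and Tu by polynomial factors. For $m\ge n^2$, the cost equals the size of the dense transition table, up to factors polylogarithmic in $m$ and $\frac1{1-\theta}$. Fast matrix multiplication is not used.

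## 1 Introduction

A complexity bound depends on what is counted and on what is accepted as a solution. We work in the real-number model of Blum, Shub and Smale [4]. An arithmetic operation, a comparison, a square root and a uniform random draw each cost one unit. The bit lengths of intermediate numbers are not counted. We ask for an exact optimum.

For linear programming (LP), exact and approximate solutions currently have very different costs. A dense LP with $n$ variables and $m$ inequalities can be solved approximately in about $mn+n^{2.5}$ operations, up to logarithms of the dimensions, the accuracy and the scale of the data [5, 6]. This is nearly linear in the input when $m$ is large. With real data, however, no accuracy fixed in advance identifies an optimal basis. A strongly polynomial LP algorithm was found in 2026 by OpenAI (see [13]). Its improvement by Li, Tang and Fang [13] uses $O(nm^2+m^{50})$ operations.

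We show that for the discounted Markov decision problem with many actions, an exact solution is also available at nearly linear cost. The dependence on the discount factor stays logarithmic.

Throughout, $\|\cdot\|$ is the 2-norm and $\mathbf e$ is the all-ones vector.

## 2 The Markov Decision Problem

There are $n$ states and $m\ge2$ actions, with at least one action at each state. Action $a$ belongs to a state $i(a)$ and has a cost $c_a$ and a transition distribution $\mathbf p_a$. Let $0\le\theta<1$ and $H=1/(1-\theta)$. Let $A\in\mathbb R^{n\times m}$ have columns $A_a=\mathbf e_{i(a)}-\theta\mathbf p_a$. The MDP and its dual are

$$\min\{c^Tx: Ax=\mathbf e,\ x\ge0\},\qquad \max\{\mathbf e^Ty: s=c-A^Ty\ge0\}.\tag{1}$$

A *policy* $\pi$ consists of one action per state. It determines a feasible basis $A_\pi$ and the values $y^\pi=A_\pi^{-T}c_\pi$. We seek an optimal policy, and may assume $c\ne0$.

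The table lists bounds for solving (1) exactly. We take $H\ge2$, omit powers of $\log m$ and $\log\log 4H$, and write $\omega$ for the matrix multiplication exponent.

| Method | Operations |
|---|---|
| Combinatorial interior-point method, Ye [19] | $m^4\log H$ |
| Policy iteration [15, 20] | $(n^\omega+mn)\,mH\log H$ |
| General LP [13] | $m^{50}$ |
| Graur–Sidford–Tu [10], deterministic | $m^{3.372}\log H$ |
| Graur–Sidford–Tu [10], randomized | $\min\{mn^2+n^{3.5},\ nm^{2.372}\}\log H$ |
| Graur–Sidford–Tu [10], randomized | $n^{\omega+1}+(mn^2+mn^{1.5}H)\log^{O(1)}H$ |
| **This paper, randomized** | $(mn+n^3)\log H$ |

The closest work is [10]. It reduces (1) to about $n$ approximate solves, with an overhead of about $mn^2+n^{\omega+1}$ whichever solver is used. Our total cost is polynomially below this overhead for every $m\ge n$, even with the recent bound $\omega\le9/4$ [14]. The term $mn$ is unavoidable when the transitions are given as a dense table [8], so for $m\ge n^2$ our bound is optimal up to logarithmic factors. Unlike that of [13], it is not independent of $\theta$.

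Our method maintains one ellipsoid inside the homogenized dual feasible region and reduces one potential function throughout the run. The potential charges for the movement of the slacks on every time scale. As a result, an average action has to be re-examined only polylogarithmically often, however many orders of magnitude separate the optimal slacks.

Several ingredients come from earlier work.

- Action elimination and long jumps between scales come from [18, 19]. The use of a random policy to reduce the number of scales comes from [10].
- The potential draws on Karmarkar [11], on inscribed ellipsoids [16] and on the Lewis-weight barrier [12].
- Adding $n/m$ to the weights, and detecting changed slacks by verified sketches over dyadic time intervals, follow [5, 6].
- Our gradient estimator adapts recursive and tree-structured variance reduction [3, 9] to a changing norm.

## 3 MDP Properties and Randomized Tools

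### 3.1 Properties of the Markov decision problem

Fix an optimal policy $\pi^*$ with basic solution $x^*$, values $y^*$ and slacks $s^*\ge0$. These are used only in the analysis. We homogenize the dual by putting

$$\xi=(u;t)\in\mathbb R^{n+1},\qquad v_a=(-A_a;c_a),\qquad v_0=(0;1),\qquad z_a=v_a^T\xi .$$

The extra index $0$ has $z_0=t$. A *row* is an action or the index $0$. The scaled duality gap is the linear function

$$G(\xi)=\sum_{a\in\pi^*}x_a^*z_a=t\,\mathbf e^Ty^*-\mathbf e^Tu .$$

**Lemma 1** *Let $\pi$ be a policy and $r=c-A^Ty^\pi$.*

1. *$A_\pi^{-1}\ge I$ entrywise, its columns sum to $H$, and $|\det A_\pi|\ge H^{-n}$. In particular, $x_a^*\ge1$ on $\pi^*$ and $\mathbf e^Tx^*=nH$.*
2. *If $s_a^*\le\Delta$ on $\pi$, then $0\le y^\pi-y^*\le H\Delta\mathbf e$ and $\|r-s^*\|_\infty\le H\Delta$.*
3. *If $r_a\ge0$ on $\pi^*$, then $\pi$ is optimal.*
4. *If $z_a\ge0$ on $\pi^*$, then $|z_a-ts_a^*|\le G(\xi)$ for every action $a$.*

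PROOF. Write $A_\pi=I-\theta P$ with $P$ column stochastic. Its inverse is $\sum_{j\ge0}\theta^jP^j$, and its eigenvalues have modulus at least $1-\theta$. This gives part 1.

Note that $|A_a^Td|\le\|d\|_\infty$ whenever $d\ge0$. Part 2 now follows from $y^\pi-y^*=A_\pi^{-T}s^*_\pi$. In part 3 we also have $y^*-y^\pi=A_{\pi^*}^{-T}r_{\pi^*}\ge0$, so $y^\pi=y^*$.

For part 4, let $d=ty^*-u$. Then $z_a=ts_a^*+A_a^Td$, $d=A_{\pi^*}^{-T}z_{\pi^*}\ge0$ and $\mathbf e^Td=G(\xi)$. ∎

### 3.2 Randomized tools

Let $L=\Theta(\log m+\log\log 4H)$ be an integer, with a sufficiently large implied constant. From now on $\tilde O$ hides fixed powers of $L$. *With high probability* (w.h.p.) means with probability at least $1-2^{-CL}$, where the constant $C$ can be taken as large as needed. We use four standard facts.

**(F1)** A uniform sign vector $d$ satisfies $\mathbb E(d^Th)^2=\|h\|^2$ and $\mathbb E(d^Th)^4\le3\|h\|^4$. Hence $|d^Th|\ge\|h\|/2$ with probability at least $3/16$.

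**(F2)** The mean of $O(L/\delta^2)$ independent copies of $(d^Th)^2$ is w.h.p. within a factor $1\pm\delta$ of $\|h\|^2$ [1].

**(F3)** Let $X$ be a random positive semidefinite matrix of order $n+1$, with $\|X\|=O(n)$ always and $\|\mathbb EX\|=O(1)$. The mean of $O(nL)$ independent copies is w.h.p. within $1/100$ of $\mathbb EX$ in norm [17].

**(F4)** Take a positive semidefinite matrix of order $n+1$ and norm $O(1)$. The power method from $O(L)$ random sign vectors finds w.h.p. a unit vector whose Rayleigh quotient is within $1/100$ of the largest eigenvalue. It uses $O(L^2)$ matrix-vector products.

We also need a version of CountSketch [7] whose answers are verified, as in [6].

**Lemma 2** *At most $m+1$ vectors $\bar v_a\in\mathbb R^{n+1}$ can be stored in $\tilde O(mn)$ operations so that rescaling or deleting one costs $\tilde O(n)$. For $\beta\ge0$, the request* Report$(\zeta,\beta)$ *returns $\{a:|\bar v_a^T\zeta|>\beta\}$ at cost $\tilde O(m+nS)$, where*

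$$S=\sum_a\min\{1,(\bar v_a^T\zeta/\beta)^2\}.$$

*For $\beta=0$, $S$ is the number of nonzero products. If the sequence of requests is independent of the structure's random choices, each answer and its cost bound hold w.h.p.*

PROOF. For each $j\le\lceil\log_2(m+1)\rceil$, keep $O(L)$ independent tables with $2^j$ buckets. A table gives every vector a random bucket and a random sign, and stores the signed sum in each bucket.

To answer a request, try $j=0,1,\dots$ in turn, multiplying the bucket sums by $\zeta$. Call $a$ a candidate if its bucket has absolute value above $\beta$ in at least a quarter of the tables. As soon as there are at most $2^j$ candidates, test them directly and stop.

Put $y_a=\bar v_a^T\zeta$. If $|y_a|>\beta$, then at least one of the two signs of $a$ makes its bucket exceed $\beta$. So $a$ is w.h.p. a candidate for every $j$.

If $|y_a|\le\beta/2$, its bucket can exceed $\beta$ in two ways. It may contain an entry of absolute value above $\beta$, which has probability at most $S/2^j$. Or its other small entries may sum to more than $\beta/2$ in absolute value, which has probability at most $4S/2^j$ by Chebyshev's inequality. Once $2^j\ge40S$, such an $a$ is therefore w.h.p. not a candidate. At most $4S$ indices have $|y_a|>\beta/2$, so the search has stopped by then. ∎

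## 4 A Combinatorial Potential-Reduction Method for the MDP

### 4.1 The potential and the starting point

Set

$$\nu=\frac nm,\quad p=\lceil\log_2m\rceil+3,\quad\eta=\frac{c_0}p,\quad\epsilon=\frac\eta m,\quad Z=C_0m^2H,\quad\Gamma=\frac{32m^2H^2Z}\epsilon .$$

Here $c_0$ is a small absolute constant, and $C_0$ is a large one chosen afterwards. The implied constants in Lemmas 3–8 do not depend on $c_0$, $C_0$ or $L$.

The method maintains a set $J$ of rows containing $0$, a point $\xi$ with $z_a>0$ on $J$, and a nonsingular matrix $B$ of order $n+1$. The matrix $B$ gives the shape of an ellipsoid centered at $\xi$. For $a\in J$ define

$$h_a=\frac{B^Tv_a}{z_a},\qquad\rho_a=\|h_a\|^2,\qquad w_a=\rho_a^p+\nu,\qquad M=\sum_{a\in J}w_ah_ah_a^T .$$

Iteration $\tau$ leads from time $\tau-1$ to time $\tau$. For $0\le j<L$, a *block* of level $j$ is a time interval $[i2^j,(i+1)2^j]$. At time $\tau$, the *anchor* $\xi^j$ is the point held at time $2^j\lfloor\tau/2^j\rfloor$. Let

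$$\psi(z,z')=\Big(\frac{z-z'}{z+z'}\Big)^2,\qquad\chi_a=\frac1L\sum_{j<L}\psi(z_a,v_a^T\xi^j),\qquad f_a=\frac{\rho_a^{p+1}}{2p+2}+\frac{\nu\rho_a}2+\nu .$$

The potential is

$$\Phi=G(\xi)-\log|\det B|+\sum_{a\in J}\phi_a,\qquad\phi_a=(1+\chi_a)f_a+\nu\log\frac Z{z_a}.\tag2$$

We also use $\Psi=\Phi+(1+\nu)\log t$. When a block ends, its anchor moves to the current point and the corresponding terms of $\chi_a$ vanish. The resulting drop in $\Phi$ will pay for the data structures.

Derivatives in $z_a$ are taken with $B$ and the anchors fixed, and a dot denotes $z_a\,\partial/\partial z_a$. Since $\psi(z,z')=\tanh^2(\frac12\log(z/z'))$, we have $0\le\chi_a\le1$, $|\dot\chi_a|\le\frac12$ and $|\ddot\chi_a|=O(1)$. Put

$$\kappa_a=-\dot\phi_a=(1+\chi_a)w_a\rho_a-\dot\chi_af_a+\nu,\qquad\gamma=\sum_{a\in J}\kappa_ah_a.\tag3$$

**Lemma 3**

1. *$\log w_a$ is an increasing $2p$-Lipschitz function of $\rho_a\ge0$.*
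2. *$f_a\ge w_a/(4p+4)$ and $\kappa_a\ge\max\{w_a/4,\nu/2\}$.*
3. *If $\rho_a\le3$, then $f_a,\kappa_a=O(w_a)$ and $|z_a^2\,\partial^2\phi_a/\partial z_a^2|=O(pw_a)$.*
4. *If $M\preceq16I$, then $\rho_a\le2$, $w_a=O(1)$ and $\sum_{a\in J}w_a=O(n)$.*

PROOF. Note that $2^{-p}\le\nu$. Treating $\rho_a\ge\frac12$ and $\rho_a<\frac12$ separately gives

$$\rho_a^{p-1}\le2w_a,\qquad w_a\le2(w_a\rho_a+\nu).\tag4$$

The first inequality proves part 1. Next,

$$\frac{w_a\rho_a+\nu}{2p+2}\le f_a\le\frac{w_a\rho_a}2+\nu,$$

so $\kappa_a\ge(w_a\rho_a+\nu)/2$. With (4), this proves part 2.

For part 3, use $z_a^2\,\partial^2\phi_a/\partial z_a^2=\kappa_a-\dot\kappa_a$ and differentiate (3), with $\dot\rho_a=-2\rho_a$.

For part 4, we have $\rho_a^{p+1}\le w_a\rho_a\le16$ and $\sum w_a\rho_a=\operatorname{tr}M\le16(n+1)$. Now apply (4). ∎

The scaled gradient is $g=B^T\nabla_\xi\Phi=B^T(-\mathbf e;\mathbf e^Ty^*)-\gamma$. It contains the unknown optimal value, but only in the direction of $h_0$. Let $o=h_0/\|h_0\|$ and $\Pi=I-oo^T$. Then

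$$\Pi g=\Pi\big(B^T(-\mathbf e;0)-\gamma\big),$$

which involves only known quantities.

We start with all rows in $J$ and with

$$u=-\mathbf e,\qquad t=\frac1{2H\|c\|_\infty},\qquad B=\frac1{6m}\operatorname{diag}(I/H,\ t).$$

Every action then has $\frac1{2H}\le z_a\le\frac3{2H}$, and every row has $\|h_a\|\le1/m$. Hence initially

$$M\preceq16I,\qquad G(\xi)\le\tfrac32n,\qquad\Psi\le O(n\log\Gamma).\tag5$$

### 4.2 One iteration

For a unit vector $q$, we use two operations.

- Move$(q)$ replaces $\xi$ by $\xi+\eta Bq$. It multiplies $z_a$ by $1+\eta h_a^Tq$.
- Stretch$(q,\alpha)$ replaces $B$ by $B(I+(\sqrt{1+\alpha}-1)qq^T)$. It adds $\alpha Bqq^TB^T$ to $BB^T$, adds $\alpha(h_a^Tq)^2$ to $\rho_a$, and adds $\frac12\log(1+\alpha)$ to $\log|\det B|$.

An iteration needs a vector $\hat\gamma$ with $\|\hat\gamma-\gamma\|\le1/300$. It also needs a *shape test*, which returns one of three outcomes:

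- (a) a unit vector $q$ with $q^TMq\ge4$;
- (b) a unit vector $q$ with $q^TMq\le\frac14$, and the guarantee $M\preceq8I$;
- (c) the guarantee $\frac18I\preceq M\preceq8I$.

Section 5 supplies both. In this section they may be chosen in any valid way.

At the start, put the actions of each state in a uniformly random order, and set $T=0$.

**Step.** In case (a), do Stretch$(q,-\eta)$. In case (b), do Stretch$(q,\eta)$. In case (c), compute $\hat g=\Pi(B^T(-\mathbf e;0)-\hat\gamma)$. If $\|\hat g\|\ge1/150$, do Move$(-\hat g/\|\hat g\|)$. Otherwise call the iterate *centered*. At a centered iterate, do Move$(o)$ if $t<T$, and make a jump if $t\ge T$.

**Jump.** Let $\pi$ consist of the first action of each state that is still in $J$. Draw a list $R$ of $n$ independent uniform actions from $J$. Put $\zeta=(y^\pi;1)$, $r_a=v_a^T\zeta$, and

$$\mu=\max_{a\in R}\frac{|r_a|}{z_a},\qquad\bar\mu=\max\Big\{m\mu,\ \max_{a\in J}\frac{-r_a}{z_a}\Big\}.\tag6$$

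If $\bar\mu=0$, stop and output $\pi$. Otherwise *complete* the jump as follows. With $\lambda=\epsilon/\bar\mu$, replace $\xi$ by $\xi+\lambda\zeta$. Stretch along $B^{-1}\zeta$ with $\alpha=\epsilon^2\lambda^2\|B^{-1}\zeta\|^2$, which adds $\epsilon^2\lambda^2\zeta\zeta^T$ to $BB^T$. Set $T=\Gamma t$, using the new $t$.

**Elimination.** After the step, remove from $J$ every action with $z_a>Z$. Any other action with $z_a>Z/4$ may also be removed. Finally, update the anchors.

Steps other than jumps are called *ordinary*. Only Move$(o)$ and jumps change $t$, and both increase it.

**Lemma 4** *At all times, $z_a>0$ on $J$ and $M\preceq16I$. No step increases a weight $w_a$ by more than a factor $1.1$.*

PROOF. We use induction, starting from (5). Write $M=B^TQB$ with $Q=\sum w_av_av_a^T/z_a^2$. Then $\|M\|=\lambda_{\max}(BB^TQ)$ is monotone in both $BB^T$ and $Q$. Elimination and the step in case (a) increase neither matrix and no weight.

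All other steps start from $\|M\|\le8$. An ordinary step changes each $z_a$ by a factor $1+O(\eta)$ and each $\rho_a$ by $O(\eta)$. By Lemma 3, it multiplies the weights, $Q$ and $BB^T$ by at most $1+O(c_0)$.

For a jump, let primes denote new values. By (6), $z_a'\ge(1-\epsilon)z_a$ and $|\lambda r_a|\le z_a'$. Hence

$$\rho_a'\le\frac{\rho_a}{(1-\epsilon)^2}+\epsilon^2 .$$

So the weights and $Q$ grow by at most a factor $1+O(c_0)$. Therefore

$$\|M'\|\le\lambda_{\max}(BB^TQ')+\epsilon^2\lambda^2\zeta^TQ'\zeta\le8(1+O(c_0))+\epsilon^2\sum_aw_a'\le16.$$ ∎

**Lemma 5** *At a centered iterate, $g^To\le-1/100$, and $z_a\ge1/(4mH)$ for every action in $J$.*

PROOF. Here $\|\Pi g\|\le1/100$ and $M\succeq I/8$. Suppose that $q\ne0$ satisfies $v_a^TBq\ge0$ on $J$. Then $0\le h_a^Tq\le\sqrt2\|q\|$, and so

$$\gamma^Tq\ge\frac14\sum_aw_ah_a^Tq\ge\frac{q^TMq}{4\sqrt2\|q\|}\ge\frac{\|q\|}{50}.\tag7$$

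First take $Bq=(y^*;1)$. This vector has nonnegative slacks and $G(Bq)=0$. Thus $g^Tq\le-\|q\|/50$, which gives $(g^To)(o^Tq)\le-\|q\|/100$. Since $0<o^Tq\le\|q\|$, the first claim follows.

Next take $Bq=(-H\mathbf e;0)$. Then $v_a^TBq=1$ for every action, and $o^Tq=0$. By (7),

$$nH-\gamma^Tq=g^Tq\ge-\|q\|/100\ge-\gamma^Tq/2 .$$

So $\sum_{a\in J\setminus\{0\}}\kappa_a/z_a=\gamma^Tq\le2nH$. The second claim follows from $\kappa_a\ge\nu/2$. ∎

**Lemma 6** *With the anchors fixed, an ordinary step followed by elimination reduces $\Phi$ by at least $\eta/600$.*

PROOF. Along an ordinary step, all slacks and weights stay within a factor $1.1$ of their starting values.

During a stretch, with $h_a$ denoting the starting vectors,

$$\frac{d\Phi}{d\alpha}=-\frac1{2(1+\alpha)}+\sum_a\frac{1+\chi_a}2\,w_a(\alpha)(h_a^Tq)^2 .$$

This exceeds $1$ in case (a) and is below $-1/10$ in case (b).

Each move has $g^Tq\le-1/300$, either by the accuracy of $\hat\gamma$ or by Lemma 5. By Lemma 3, the second derivative along the move is $O(p\,q^TMq)=O(p)$. So $\Phi$ falls by at least $\eta/300-O(p\eta^2)\ge\eta/600$.

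An action eliminated afterwards has $z_a\le1.1Z$ and $f_a\ge\nu$. Hence $\phi_a\ge0$, and removing it does not increase $\Phi$. ∎

**Lemma 7** *Consider a completed jump, and let $\Delta=\max_{a\in\pi\cup R}s_a^*$.*

1. *With the anchors fixed, the jump followed by elimination increases $\Psi$ by at most $O(\log\Gamma)$.*
2. *$\Delta>0$, and the next jump starts with $t\Delta\ge4Z$.*

PROOF. The gap does not increase, because $G(\zeta)=\mathbf e^T(y^*-y^\pi)\le0$.

For fixed $B$, the term $\phi_a$ is decreasing in $z_a$. Since $z_a$ falls by at most a factor $1-\epsilon$, changing $\xi$ adds at most $O(\epsilon w_a)$ to $\phi_a$. The stretch adds $O(\epsilon^2w_a)$. These amounts sum to $O(1)$. Actions eliminated afterwards had $\phi_a\ge0$ before the jump, so their net contribution is not positive. For row $0$, we have $\phi_0+\nu\log t=\nu\log Z+O(1)$ both before and after.

With the old $t$ and $B$, we have $1=v_0^T\zeta\le\sqrt2\,t\|B^{-1}\zeta\|$. Hence

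$$1+\alpha\ge1+\frac{\epsilon^2\lambda^2}{2t^2}\ge\frac{\epsilon^2(t+\lambda)^2}{4t^2}.$$

So $\log t-\log|\det B|$ increases by at most $\log(2/\epsilon)$. This proves part 1.

By Lemma 1, $|r_a|\le2H\Delta$ on $R$, and $r_a\ge-H\Delta$ for all rows. Lemma 5 then gives $0<\bar\mu\le8m^2H^2\Delta$. The next jump starts with $t\ge\Gamma\lambda\ge4Z/\Delta$. ∎

### 4.3 Eliminating actions

For a block $I=[\sigma,\tau]$ and $a\in J(\tau)$, write

$$\psi_{a,I}=\psi(z_a(\sigma),z_a(\tau)),\qquad E_I=\sum_{a\in J(\tau)}w_a(\tau)\psi_{a,I}.$$

**Lemma 8** *At every time $\tau$, we have $\pi^*\subseteq J$ and $G(\xi)\le Z/8$. Moreover,*

$$ts_a^*\le2Z\ \text{ for actions in }J,\qquad ts_a^*>Z/8\ \text{ for eliminated actions}.\tag8$$

*If $K$ jumps have been completed by time $\tau$, then $K\le m$ and*

$$\frac{G(\xi)}2+\frac{\eta(\tau-K)}{600}+\frac1{(4p+4)L}\sum_{I\subseteq[0,\tau]}E_I=O((n+K)\log\Gamma).\tag9$$

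PROOF. At time $0$ the claims follow from (5) and Lemma 1(4). Assume that they hold before time $\tau$.

An ordinary step at most doubles $G$, and a jump does not increase it. So at time $\tau$ we have $z_a\le G(\xi)\le Z/4$ on $\pi^*$, and no action of $\pi^*$ is removed. By Lemma 7(2) and (8) at earlier times, some action is eliminated between the starts of any two consecutive jumps. Hence $K\le m$.

Apply Hadamard's inequality to the vectors $B^Tv_a$ with $a\in\pi^*\cup\{0\}$. By Lemma 1(1) and $\rho_a\le2$,

$$|\det B|\,H^{-n}\le2^{(n+1)/2}\,t\prod_{a\in\pi^*}z_a .$$

Also $\sum_{a\in\pi^*}\log z_a\le\frac12\sum_{a\in\pi^*}z_a\le G(\xi)/2$. The terms $\phi_a$ of the actions in $J$ are nonnegative, and so is $\phi_0+\nu\log t$. Therefore

$$\Psi\ge G(\xi)/2-n\log(2H).\tag{10}$$

Now add up the changes in $\Psi$. Steps and eliminations are covered by Lemmas 6 and 7, apart from the growth of $\log t$ in ordinary steps. That growth is zero before the first jump and at most $\log(2\Gamma)$ after each jump. Updating the anchor at the end of a block $I$ lowers $\Psi$ by

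$$\frac1L\sum_af_a\psi_{a,I}\ge\frac{E_I}{(4p+4)L}.$$

Together with (5) and (10), this gives (9).

In particular, $G(\xi)=O(m\log\Gamma)$, which is at most $Z/8$ when $C_0$ is large. Finally, (8) follows from Lemma 1(4), the elimination rule and the monotonicity of $t$. ∎

By (9), the method stops within $O(pm\log\Gamma)$ iterations. We choose $L$ so that $2^L$ exceeds both this bound and $m$. At termination, $r_a\ge0$ on $J\supseteq\pi^*$, so the output is optimal by Lemma 1(3).

From now on, $K$ and $N$ denote the final numbers of completed jumps and iterations.

**Lemma 9** *$\mathbb EK=O(n\log m)$. The expected total number of single-state changes between the policies of consecutive jumps is also $O(n\log m)$.*

PROOF. Call an action a *record* if its optimal slack is smaller than that of every earlier action in its state's order. The expected number of records is at most $n(1+\ln m)$.

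Let $t_l$ be the value of $t$ when jump $l$ starts, and put $W_l=(Z/(8t_{l+1}),\,2Z/t_l]$. Since $t_{l+1}\ge16t_l$, a number lies in at most two of these intervals.

Suppose that the action $a$ used at state $i$ in jump $l$ is eliminated before jump $l+1$. Let $b$ be the first action at $i$ with $s_b^*\le2Z/t_l$. It is a record, and by (8) it comes no later than $a$. So either $b=a$, or $b$ had already been eliminated. In both cases (8) gives $s_b^*\in W_l$. The number of single-state changes is therefore at most twice the number of records.

Call a jump *good* if at least a fraction $1/(2n)$ of the actions in $J$ have $s_a^*\ge\max_{b\in R}s_b^*$. A union bound over $R$ shows that each jump is good with probability at least $1/2$, given the past.

After a completed jump, all actions with $s_a^*\ge\Delta$ are eliminated before the next jump starts. If $\Delta$ is attained on $\pi$, the policy changes. If $\Delta$ is attained on $R$ and the jump is good, the number of remaining actions shrinks by a factor $1-1/(2n)$ or more. The latter happens at most $2n\ln m$ times. So the expected number of good jumps is $O(n\log m)$, and the expected number of jumps is at most twice that. ∎

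## 5 Complexity of the Iterations

Reading all rows in every iteration would cost about $mn^2$ operations in total. We now reduce the average cost of an iteration to $\tilde O(m+n^2)$. Put

$$\Lambda=(n+K)\log(mH),\qquad\delta=\frac{c_1}{pL},$$

where $c_1$ is a small absolute constant. By (9), both $N$ and $\sum_IE_I$ are $\tilde O(\Lambda)$.

We analyze an *ideal run*. In it, Report is always correct and meets its cost bound, and every other failure of a w.h.p. guarantee is repaired free of charge. Section 5.4 compares the ideal run with the actual one.

### 5.1 Stability of the slacks and weights

Iteration $s$ changes $BB^T$ by $\pm b_sb_s^T$, where $b_s=0$ for a move. In every case $\|B(s)^{-1}b_s\|\le1$. So Lemma 4 gives

$$\sum_{a\in J(s)}w_a(s)\Big(\frac{v_a^Tb_s}{z_a(s)}\Big)^2\le16.\tag{11}$$

For $a\in J(\tau)$, define the *activity* of $a$ on an interval $[\sigma,\tau]$ as

$$X_a[\sigma,\tau]=\sum_{\text{blocks }I\subseteq[\sigma,\tau]}\psi_{a,I}+\sum_{\sigma<s\le\tau}\Big(\frac{v_a^Tb_s}{z_a(s)}\Big)^2 .$$

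Every time interval is a union of at most $2L$ consecutive blocks. So if $X_a[\sigma,\tau]\le\delta^2$, then $\log z_a$ varies by $O(L\delta)$ on $[\sigma,\tau]$, and $\|B^Tv_a\|^2$ varies by $O(\delta^2z_a^2)$. Hence $\rho_a$ varies by $O(L\delta)$. By Lemma 3,

$$X_a[\sigma,\tau]\le\delta^2\ \Longrightarrow\ z_a\text{ and }w_a\text{ vary by at most a factor }2\text{ on }[\sigma,\tau].\tag{12}$$

For a block $I=[\sigma,\tau]$ and $a\in J(\tau)$, let $X_{a,I}=\min\{1,X_a[\sigma,\tau]\}$. For $a\in J(\sigma)\setminus J(\tau)$, let $X_{a,I}=1$ and $w_a(\tau)=0$. Put

$$V_I=\sum_{a\in J(\sigma)}\big(w_a(\sigma)+w_a(\tau)\big)X_{a,I}.$$

**Lemma 10** *$\sum_{I\subseteq[0,N]}V_I=\tilde O(\Lambda)$.*

PROOF. Define $Y_a[\sigma,\tau]$ like $X_a[\sigma,\tau]$, but multiply each summand by the weight $w_a$ at the end of its block or iteration. Let $Y_a$ be this quantity over the whole lifetime of $a$. By (9) and (11), $\sum_aY_a=\tilde O(\Lambda)$.

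Fix $a$. Let $\tau_0=0$, and let $\tau_{i+1}$ be the first time at which $a\in J$ and $X_a[\tau_i,\tau_{i+1}]>\delta^2$. The times $\tau_i\le s<\tau_{i+1}$ form a *stage*. The last stage continues for as long as $a$ remains in $J$. By (12), $w_a$ varies by at most a factor $2$ within a stage.

By Lemma 4, $w_a(\tau_{i+1})\le3w_a(s)$ for all $s\in[\tau_i,\tau_{i+1}]$. Thus $\delta^2w_a(\tau_{i+1})\le3Y_a[\tau_i,\tau_{i+1}]$, and

$$\sum_iw_a(\tau_i)\le w_a(0)+3Y_a/\delta^2 .$$

Now fix a level. From the blocks with both endpoints in one stage, row $a$ contributes at most $4Y_a$. Among the other blocks of that level, at most one has its left endpoint in a given stage, and at most one has its right endpoint there. They contribute at most $4\sum_iw_a(\tau_i)$. Summing over rows and levels proves the lemma. ∎

### 5.2 Maintaining approximate slacks and weights

**Lemma 11** *We can maintain numbers $\bar z_a$ and $\bar w_a$ within a factor $1.1$ of $z_a$ and $w_a$ for all $a\in J$, and carry out the eliminations, in $\tilde O((m+n^2)\,\mathbb E\Lambda)$ expected operations.*

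PROOF. Store the vectors $v_a/\bar z_a$ in the structure of Lemma 2.

To *refresh* a row, set $\bar z_a=z_a$, estimate $\rho_a$ within a factor $1\pm\delta$ by (F2), and compute $\bar w_a$ from this estimate. In each iteration we draw new sign vectors $d$ for this purpose and compute the vectors $Bd$ once, at cost $\tilde O(n^2)$. A refresh then costs $\tilde O(n)$. An action is eliminated when a refresh finds $z_a>Z/2$. All rows are refreshed at time $0$.

After the step of iteration $\tau$, make the following requests for each block $I=[\sigma,\tau]$:

$$\text{Report}\big(\xi(\tau)-\xi(\sigma),\ \delta\big),\qquad\text{Report}\Big(\sum_{\sigma<s\le\tau}\pm b_s,\ \delta\Big).$$

The second request is repeated $O(L)$ times with independent random signs. Then refresh all reported rows.

For accuracy, split the time since the last refresh of $a$ into at most $2L$ blocks. The row was reported in none of them. In each block, $z_a$ therefore changed by at most $\delta\bar z_a$, and by (F1) w.h.p. $\sum_s(v_a^Tb_s)^2\le4\delta^2\bar z_a^2$. So $z_a/\bar z_a=1+O(L\delta)$, and the stored estimate of $\rho_a$ has error $O(L\delta)$. Lemma 3 gives the factor $1.1$. Every remaining action has $z_a\le1.1\bar z_a\le Z$, so the elimination rule is obeyed.

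For the cost, note that the requests use a value $\bar z_a$ within a factor $1.1$ of $z_a(\tau-1)$. Given the past, the expected contribution of row $a$ to the quantity $S$ of either request is at most

$$\min\Big\{1,\ \frac{(z_a(\tau)-z_a(\sigma))^2+\sum_s(v_a^Tb_s)^2}{\delta^2\bar z_a^2}\Big\}=O(X_{a,I}/\delta^2).$$

This bound is immediate if $X_{a,I}>\delta^2$, and follows from (12) otherwise. Since $w_a\ge\nu$, we have $\sum_aX_{a,I}\le V_I/\nu$. At most $S$ rows are reported. Hence the expected cost of block $I$ is

$$\tilde O\big(m+n|I|+nV_I/\nu\big)=\tilde O\big(m+n|I|+mV_I\big),$$

where $|I|=\tau-\sigma$. Now use Lemma 10 and $\sum_I|I|\le LN$. ∎

**Lemma 12** *A shape test costs $\tilde O(m+n^2)$ operations. All jumps together cost $\tilde O(mn+n^3)$ expected operations.*

PROOF. Let $W=\sum\bar w_a=O(n)$. Sample $O(nL)$ rows with probabilities $\bar w_a/W$, and let $\tilde M$ be the mean of the matrices $Wh_ah_a^T$. By (F3), w.h.p.

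$$\Big\|\tilde M-\sum_a\bar w_ah_ah_a^T\Big\|\le\frac1{100}.$$

We apply $\tilde M$ to a vector in $\tilde O(n^2)$ operations, by multiplying with $B$, the sampled rows and $B^T$.

Apply (F4) to $\tilde M$ and to $20I-\tilde M$. Return (a) if the high Rayleigh quotient of $\tilde M$ is at least $6$. Otherwise return (b) if the low one is at most $1/5$, and (c) if it is not. The error bounds above make each outcome valid.

For the jumps, maintain $A_\pi^{-1}$. It costs $O(n^3)$ initially and $O(n^2)$ per single-state change by the Sherman–Morrison formula. Computing $\zeta$ and $\mu$ then costs $O(m+n^2)$.

Every row with $-r_a/z_a>m\mu$ is returned by Report$(\zeta,m\mu/2)$, so this request determines $\bar\mu$. The rows with $|r_a|/z_a\le\mu$ contribute $O(1)$ to its quantity $S$. Since $R$ is a fresh uniform sample, the expected number of other actions is at most $m/(n+1)$. The request therefore has expected cost $\tilde O(m)$. Lemma 9 completes the proof. ∎

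### 5.3 Estimating the gradient

We estimate $\gamma$ from its estimate at an earlier time. The norm has changed in only a few directions since then. In those directions we measure $\gamma$ afresh, and in the others we sample only its change.

**Lemma 13** *Vectors $\hat\gamma$ with $\|\hat\gamma-\gamma\|\le1/300$ can be computed for all times $0,\dots,N$ in a total of $\tilde O((m+n^2)\Lambda)$ operations.*

PROOF. At time $0$ the matrix $B$ is diagonal, and we compute $\gamma$ exactly in $\tilde O(mn)$ operations.

For $\tau>0$, let $2^j$ be the largest power of two dividing $\tau$. Put $\sigma=\tau-2^j$ and $I=[\sigma,\tau]$. Unprimed symbols refer to time $\sigma$ and primed symbols to time $\tau$. The primed weights, coefficients and vectors of an eliminated row are zero.

Let $P^\perp$ be the orthogonal projector onto the span of the vectors $q$ used in stretches during $I$, and let $P$ be the complementary projector. They cost $O(n^2|I|)$ to compute. We have $B'P=BP$ and $\operatorname{rank}P^\perp\le|I|$. We will estimate

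$$\gamma'-P\gamma=\sum_{a\in J(\sigma)}(\kappa_a'h_a'-\kappa_aPh_a)\tag{13}$$

within $1/(300L)$, and add $P\hat\gamma$ to obtain $\hat\gamma'$. The recursion from $\tau$ to $\sigma$ has depth at most $L$, and $\|P\|\le1$. So the total error is at most $1/300$.

*Comparing the two times.* Let $F$ consist of the rows that were eliminated during $I$ or have $\bar w_a'/\bar w_a\notin[\frac14,4]$. Put $\hat\psi_a=1$ on $F$ and $\hat\psi_a=\psi_{a,I}$ elsewhere. Define

$$W=\sum_a(\bar w_a+\bar w_a')=O(n),\qquad U=\sum_a(\bar w_a+\bar w_a')\hat\psi_a .$$

By (12), every row of $F$ has $X_{a,I}>\delta^2$. Hence $U=O(V_I/\delta^2)$.

All samples below draw $a$ with probability $(\bar w_a+\bar w_a')/W$. By the Chernoff bound, $O(nL)$ samples give w.h.p. a number $\hat U$ with $U\le\hat U\le4(U+1)$.

For $a\notin F$, the weights $w_a$ and $w_a'$ agree up to a constant factor. For these rows put

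$$D_a^2=\psi_{a,I}+\|P^\perp h_a\|^2+\|P^\perp h_a'\|^2 .$$

We have $z_a'Ph_a'=z_aPh_a$, and both $h_a$ and $h_a'$ have norm at most $\sqrt2$. So $\|Ph_a'-Ph_a\|=O(\sqrt{\psi_{a,I}})$. Also $\operatorname{tr}(P^\perp M)$ and $\operatorname{tr}(P^\perp M')$ are at most $16|I|$. Therefore

$$\|h_a'-h_a\|+\|h_a'-Ph_a\|=O(D_a),\qquad\sum_{a\notin F}w_aD_a^2=O(U+|I|).\tag{14}$$

By (3), $\kappa_a=k_1\rho_a^{p+1}+k_2\nu\rho_a+k_3\nu$, where

$$k_1=1+\chi_a-\frac{\dot\chi_a}{2p+2},\qquad k_2=1+\chi_a-\frac{\dot\chi_a}2,\qquad k_3=1-\dot\chi_a .$$

At both times, the anchors of levels at most $j$ equal the current point, so they contribute nothing to $\chi_a$ or $\dot\chi_a$. The higher anchors are the same at both times. Thus $k_i$ and $k_i'$ are values of one bounded, $O(1)$-Lipschitz function of $\log z_a$. It follows that

$$|k_i'-k_i|=O(\sqrt{\psi_{a,I}}).\tag{15}$$

*One sample.* Computing $\rho_a$ exactly would cost $n^2$ operations. Instead, take independent uniform sign vectors $d_{il}$ for $0\le i,l\le p$, and set

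$$\tilde\rho_i=\frac1{p+1}\sum_{l=0}^p(d_{il}^Th_a)^2,\qquad\tilde\kappa_a=k_1\prod_{i=0}^p\tilde\rho_i+k_2\nu\tilde\rho_0+k_3\nu .$$

Define $\tilde\rho_i'$ and $\tilde\kappa_a'$ with the same sign vectors. Then

$$\mathbf y=\frac W{\bar w_a+\bar w_a'}\big(\tilde\kappa_a'h_a'-\tilde\kappa_aPh_a\big)$$

is an unbiased estimate of (13).

Write $|\cdot|_2$ for the root mean square over the sign vectors. By (F1) and the Cauchy–Schwarz inequality,

$$|\tilde\rho_i|_2\le\Big(1+\frac1{p+1}\Big)\rho_a,\qquad|\tilde\rho_i'-\tilde\rho_i|_2\le\sqrt3\,\|h_a'-h_a\|\,\|h_a'+h_a\| .$$

The first bound gives $|\tilde\kappa_a|_2=O(w_a)$, and likewise $|\tilde\kappa_a'|_2=O(w_a')$.

For $a\notin F$, replace the factors of $\prod_i\tilde\rho_i$ by their primed versions one at a time. By independence and (14), each replacement changes the product by $O(\max\{\rho_a,\rho_a'\}^pD_a)$ in root mean square. With (15), this gives $|\tilde\kappa_a'-\tilde\kappa_a|_2=O(pw_aD_a)$. Finally, write

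$$\tilde\kappa_a'h_a'-\tilde\kappa_aPh_a=(\tilde\kappa_a'-\tilde\kappa_a)h_a'+\tilde\kappa_a(h_a'-Ph_a).$$

The root mean square norm of this vector is $O(pw_aD_a)$ off $F$ and $O(w_a+w_a')$ on $F$. By (14),

$$\mathbb E\|\mathbf y\|^2=O\big(np^2(U+|I|)\big).\tag{16}$$

*Many samples.* To avoid computing $Bd_{il}$ separately for each sample, we use randomized Hadamard transforms, as in [2]. Let $\mathcal H$ consist of the first $n+1$ rows of the smallest Walsh–Hadamard matrix of order at least $n+1$. For each pair $(i,l)$, draw an independent diagonal sign matrix $S_{il}$. Compute all the matrices $BS_{il}\mathcal H$ and $B'S_{il}\mathcal H$ by the fast transform, in $\tilde O(n^2)$ operations.

Each sample takes for $d_{il}$ an independently chosen uniform column of $S_{il}\mathcal H$. The vectors seen by one sample are independent uniform sign vectors, so (16) holds. Conditional on the matrices $S_{il}$, the samples are independent. They are also conditionally unbiased, because the vectors $d_{il}$ remain independent and satisfy $\mathbb E\,d_{il}d_{il}^T=I$. So the mean of $\ell$ samples has mean square error at most $\mathbb E\|\mathbf y\|^2/\ell$.

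Take $\ell=O(np^2L^2(\hat U+|I|))$. The mean is then within $1/(900L)$ of (13) with probability at least $3/4$. Repeat this independently $O(L)$ times, and select a result that lies within $2/(900L)$ of more than half of the results. W.h.p. such a result exists and has error at most $1/(300L)$.

One sample needs $\tilde O(1)$ inner products with $v_a$. We accumulate multiples of $v_a$ and apply $B'^T$ and $PB^T$ only to the sums. So the cost at time $\tau$, including saving the current data for later use, is $\tilde O(m+n^2(V_I+|I|))$. Lemma 10 completes the proof. ∎

### 5.4 The complexity bounds

Lemmas 8 and 9 give the iteration bound.

**Theorem 1** *Let $0\le\theta<1$. Given valid shape tests and gradient estimates, the method of Section 4 returns an optimal policy of (1). In expectation it makes $O(n\log m)$ jumps and $O(n\log^2m\,\log\frac m{1-\theta})$ iterations.*

Combining this with the implementation gives the main result.

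**Theorem 2** *For every MDP (1) with real data and $0\le\theta<1$, there is a randomized algorithm that always returns an optimal policy and optimal primal and dual solutions. In the model of Section 1, its expected number of operations is*

$$O\Big((mn+n^3)\,\log\frac2{1-\theta}\cdot\Big(\log m+\log\log\frac4{1-\theta}\Big)^{O(1)}\Big).$$

PROOF. Updating $\xi$, $B$ and $B^{-1}$ costs $O(n^2)$ per iteration. Lemma 9 gives $\mathbb E\Lambda=\tilde O(n\log2H)$. So by Lemmas 11–13, the ideal run has expected cost at most $\mathcal T=\tilde O((mn+n^3)\log2H)$.

A correct answer of Report is determined by the stored vectors and the request. The requests of the ideal run are therefore independent of the hash tables, and Lemma 2 applies to them. All other estimates use fresh randomness. There are $2^{O(L)}$ guarantees in total, so the actual run agrees with the ideal run with probability at least $3/4$.

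Run the method for at most $4\mathcal T$ operations, and abort if an operation is undefined. By Markov's inequality, it outputs an optimal policy with probability at least $1/2$. For any output $\pi$, compute $y^\pi$ and $A_\pi^{-1}\mathbf e$, and check that $c-A^Ty^\pi\ge0$. This costs $O(mn+n^3)$. If there is no output or the check fails, restart. The expected number of attempts is at most two. ∎

In the setting of [19], where every state has $k$ actions, the bound $O((nk)^4\log\frac{nk}{1-\theta})$ improves as follows.

**Corollary 1** *An MDP with $n$ states, $k$ actions per state and discount factor $\theta<1$ can be solved exactly in $\tilde O((n^2k+n^3)\log\frac2{1-\theta})$ expected operations. For $k\ge n$, this is the size $n^2k$ of the dense input times a factor polylogarithmic in $nk$ and $\frac1{1-\theta}$.*
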